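\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}

\title{The sparsity boundary of uniformly consistent proportion estimation
for composite hypotheses: Gamma random variables with unknown shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the proportion of false null hypotheses when a bounded
or a one-sided null is tested on the means of $m$ independent Gamma random
variables. Existing estimators need a known shape parameter, and their
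consistency has been established only for proportions of larger order than
$1/\ln m$. When the null means are separated from the alternative set by a
fixed ratio $r<1$, we determine the exponent $\beta^*(r)$ such that proportions
of at least $m^{-\beta}$ can be estimated with uniformly vanishing relative
error if $\beta<\beta^*(r)$, and not even within a small power of $m$ if
$\beta>\beta^*(r)$. Below this boundary we also determine the minimax exponent
of the relative error. One estimator attains both exponents without knowing the
shape, the separation or the sparsity, and with no bound on the means. The
exponents come from an obstacle problem for subharmonic functions. For a
one-sided null we compute the boundary in elementary functions; for example,
$\beta^*(r)=1/(1+\sin\pi r)$ when $r\le0.139$.

\medskip\noindent
\textbf{Keywords:} Composite null hypothesis; Gamma family; minimax lower
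bound; obstacle problem; proportion of false null hypotheses.
\end{abstract}

\section{Introduction}

In large-scale testing, the fraction of hypotheses that are false measures how
widespread an effect is, and estimates of it are used to calibrate false
discovery rate procedures. This ``alternative proportion'' is often small, so
an estimator should be judged by its relative error. Many null hypotheses are
also composite: a variance or a mean lifetime is acceptable if it lies below a
limit or within a tolerance interval. The natural statistics in these examples
have Gamma distributions. We ask how small an alternative proportion can be
estimated from such statistics, and how accurately.

\subsection{Review of major existing works}

The closest work is \citet{ChenB}, which extends the integral equation method
of \citet{Jin} and \citet{ChenA} to bounded and one-sided nulls on Gamma means.
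The shape parameter is known there. Let $\pi_{1,m}$ be the alternative
proportion and $\Delta_m$ the distance from the null means to the alternative
set. The uniform consistency classes in Theorems 3 and 5 of that paper require,
among other things,
\begin{equation}\label{old}
 \max_i\mu_i=o(\ln m)\qquad\text{and}\qquad
 \frac{\pi_{1,m}\,\Delta_m\ln m}{\max_i\mu_i}\to\infty .
\end{equation}
Thus every polynomially small proportion is excluded, even at a fixed
separation. No lower bound is given.

A second line of research minimizes the proportion over a confidence band for
the marginal distribution. See \citet{MR} and \citet{CJL} for a point null, and
\citet{BVJ} for a one-sided null with a known kernel. The last work has matching
bounds for two-point Gaussian mixtures. Our estimator uses this device.

Thirdly, the proportion is a linear functional of a mixing distribution.
\citet{BCJ} estimate such functionals under a known multiplicative error and
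smoothness conditions on the mixing density. For Gaussian location mixtures,
\citet{NLBH} estimate the mass of a separated block of atoms with absolute error
$\exp(-c\ln m/\ln\ln m)$ and give lower bounds of the same form. They also
treat an unknown covariance, which they select by an extremal rule within a
confidence set. The duality between linear estimators and two-point lower bounds
is due to \citet{DL} and was developed by \citet{PW}; its combination with
complex analysis to compute exponents appears there and in \citet{PSW}. We use
this idea for our lower bounds. To our knowledge, no earlier work determines the
sparsity boundary or the minimax exponent for the problem of \citet{ChenB}, even
with a known shape.

\subsection{Main contributions and summary of results}

Suppose the null means are separated from the alternative set by a ratio $r<1$.
Our results are the following.
\begin{itemize}
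\item For both nulls, we identify the boundary $\beta^*(r)$ for consistent
estimation of proportions $\pi_{1,m}\ge m^{-\beta}$, and the minimax exponent
$\gamma^*(\beta,r)$ of the relative error below it (Theorems~\ref{upper}
and~\ref{lower}).
\item One estimator attains these exponents for all $r$ and $\beta$. It allows
arbitrarily large means and needs only a compact interval containing the shape.
The lower bounds hold with the shape, $r$ and $\beta$ known.
\item For a bounded null, $(1-r)/2\le\beta^*(r)\le1/2$
(Theorem~\ref{bounded}). For a one-sided null, we compute $\beta^*(r)$ for every
$r$ (Theorem~\ref{onesided}). It tends to $1$ as $r\to0$.
\item With a known shape, the estimator is consistent on every class in
Theorems 3 and 5 of \citet{ChenB}, including those with vanishing separation
(Theorem~\ref{vanishing}).
\end{itemize}

\subsection{Notations and conventions}

We write $\iota=\sqrt{-1}$, $x_+=\max\{x,0\}$,
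$\HH=\{\lambda\in\mathbb C:\Re\lambda>0\}$, and $D(\lambda,\rho)$ for the open
disc with centre $\lambda$ and radius $\rho$. Powers, logarithms and inverse
trigonometric functions take their principal values. The constant $C$ may change
between occurrences. It may depend on quantities held fixed, but not on $m$, the
means, or the value of the shape in the interval $\Sigma$ below.

\subsection{Organization of article}

Section~\ref{pre} states the problem and defines the exponents.
Section~\ref{main} gives the estimator and the main results,
Section~\ref{ext} treats a vanishing separation, and Section~\ref{disc} is a
discussion. Auxiliary results are in Appendix~\ref{aux}, and the theorems are
proved in Appendices~\ref{pfmain}--\ref{pfext}.

\section{Preliminaries}\label{pre}

\subsection{The estimation problem}

Let $z_1,\dots,z_m$ be independent Gamma random variables with means
$\bmu=(\mu_1,\dots,\mu_m)$ and a common shape $\sigma$. We know only that
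$\sigma\in\Sigma=[\sigma_-,\sigma_+]\subset(0,\infty)$; a known shape is the
case $\sigma_-=\sigma_+$. The null set is $\Theta_0=(a,b)$ with
$0\le a<b<\infty$. This is a ``bounded null'' if $a>0$ and a ``one-sided null''
if $a=0$. Put
\[
 \Theta_1=(0,\infty)\setminus\Theta_0,\qquad
 \pi_{1,m}=m^{-1}\sum_{i=1}^m1_{\Theta_1}(\mu_i).
\]
As in \citet{ChenB}, an estimator is consistent if its ratio to $\pi_{1,m}$
tends to $1$ in probability. For $r\in(\sqrt{a/b},1)$, a range assumed
throughout, define
\[
 \mathcal D_r=\Theta_1\cup\bigl(\Theta_0\cap[a/r,rb]\bigr),\qquad
 \cQ_m(r,\beta)=\{\bmu\in\mathcal D_r^m:\pi_{1,m}\ge m^{-\beta}\}.
\]
The sets $\mathcal D_r$ increase with $r$. They place no restriction on the
alternative means.

\subsection{The Gamma family}

Let $Y_\sigma$ be Gamma with shape $\sigma$ and rate $1$, so that $z_i$ has the
law of $\mu_iY_\sigma/\sigma$. The density of $Y_\sigma/\lambda$ is
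\[
 f_\lambda(x)=\lambda^\sigma x^{\sigma-1}e^{-\lambda x}/\Gamma(\sigma),
 \qquad x>0,
\]
and it is holomorphic in $\lambda\in\HH$. The rescaled observation
$\sigma z_i/(rb)$ has rate $\lambda=rb/\mu_i$. In this parameter, the null and
alternative parts of $\mathcal D_r$ become
\[
\begin{array}{lll}
 E_0=[1,R],&E_1=(0,r]\cup[R/r,\infty),&\text{with $R=r^2b/a$, if $a>0$;}\\[2pt]
 E_0=[1,\infty),&E_1=(0,r],&\text{if $a=0$.}
\end{array}
\]
Set $E=E_0\cup E_1$. Its ``gaps'' are $J_1=(r,1)$ and, if $a>0$,
$J_2=(R,R/r)$. By the endpoints of $E_1$ we mean $r$ and, if $a>0$, $R/r$.

For $\sigma_1<\sigma_2$, the beta--gamma identity gives
\begin{equation}\label{bg}
 Y_{\sigma_1}/\sigma_1\overset{d}{=}W\,Y_{\sigma_2}/\sigma_2,\qquad
 W=\sigma_2B/\sigma_1,\quad B\sim\mathsf{Beta}(\sigma_1,\sigma_2-\sigma_1),
\end{equation}
with $B$ independent of $Y_{\sigma_2}$. So a change of shape can be imitated
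exactly by randomizing the means. Without separation, a Gamma mixture with
unknown shape does not determine the mass its mixing distribution gives to
$\Theta_1$.

\subsection{The strategy via an obstacle problem}

\begin{definition}
For $\beta\in[0,1]$, let
\[
 g_\beta(\lambda)=\tfrac12-\beta+\beta\bigl(\tfrac12-\Re\lambda\bigr)_+ .
\]
Let $\cS_\beta$ be the set of subharmonic functions $u$ on $\HH$ such that
\[
 u\le g_\beta\text{ on }\HH,\qquad u\le-\beta\text{ on }E_0,\qquad
 u\le0\text{ on }E_1,
\]
and let $U_\beta$ be their pointwise supremum. Define
\[
 \gamma^*(\beta,r)=\min_j\sup_{J_j}U_\beta,\qquad
 \beta^*(r)=\sup\{\beta\in[0,1]:\gamma^*(\beta,r)>0\}.
\]
\end{definition}

These exponents do not involve the shape. For a bounded null they also depend on
$b/a$.

Here is the motivation. The method of \citet{ChenB} averages a ``matching
function'' $K$ whose expectation $\psi(\lambda)=\int Kf_\lambda$, the
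``discriminant function'', approximates an indicator. If
$\pi_{1,m}=m^{-\beta}$, a small relative bias needs $|\psi|\ll m^{-\beta}$ on
$E_0$ and $\psi\approx1$ on $E_1$. Apart from powers of $x$, the marginal density
can be as large as $e^{-x}+m^{-\beta}$. A small relative variance therefore
needs, roughly,
\[
 |K(x)|\le m^{1/2-\beta}\min\{e^{x/2},m^{\beta/2}\},
\]
which corresponds to $|\psi|\le m^{g_\beta}$ on $\HH$. These are the constraints
defining $\cS_\beta$, applied to $\ln|\psi|/\ln m$. The crease of $g_\beta$
along $\Re\lambda=1/2$ reflects the fact that large observations come almost
entirely from the few false nulls.

\section{Construction for the Gamma family}\label{main}

For $\sigma'\in\Sigma$ and a probability measure $Q$ on $(0,\infty)$, let
\[
 S_{\sigma',Q}(x)=\int\Pr(\mu Y_{\sigma'}/\sigma'>x)\,dQ(\mu),\qquad
 \hat S(x)=m^{-1}\sum_{i=1}^m1_{\{z_i>x\}}.
\]
Call $(\sigma',Q)$ an \emph{$r$-fit} if $Q(\mathcal D_r)=1$ and
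\begin{equation}\label{band}
 \sup_{x>0}\Bigl|S_{\sigma',Q}(x)^{1/2}-\hat S(x)^{1/2}\Bigr|
 <\delta_m:=\frac{1+\sqrt{2\ln m}}{\sqrt m}.
\end{equation}
Let $\hat r$ be the smallest multiple of $1/m$ in $(\sqrt{a/b},1)$ for which a
fit exists. It is the widest separation compatible with the data. Define
\begin{equation}\label{est}
 \hat\pi_m=\inf\{Q(\Theta_1):(\sigma',Q)\text{ is an $\hat r$-fit}\},
\end{equation}
with $\hat\pi_m=0$ if there is no such $\hat r$. For fixed $\sigma'$ and $r$, the
constraints are linear in $Q$. Since \eqref{band} is strict, it suffices to
search a countable dense set of pairs, so $\hat\pi_m$ is measurable.

The next two theorems apply to both nulls.

\begin{theorem}\label{upper}
Let $0<\beta<\beta^*(r)$. Then $\gamma^*(\beta,r)>0$. For each
$\gamma\in(0,\gamma^*(\beta,r))$ and all sufficiently large $m$,
\[
 \sup_{\sigma\in\Sigma}\ \sup_{\bmu\in\cQ_m(r,\beta)}
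 \Pr\bigl\{|\pi_{1,m}^{-1}\hat\pi_m-1|>m^{-\gamma}\bigr\}\le\frac2m .
\]
\end{theorem}

The proof uses two solutions of the integral equation $\psi=\int Kf_\lambda$,
neither of which has to be computed. One discriminant function approximates
$1_{E_1}$. The other dominates its derivative and measures the mass that a wrong
shape moves into the gaps through \eqref{bg}.

\begin{theorem}\label{lower}
Fix a known $\sigma>0$ and any sequence $M_m\to\infty$. Below, the infimum is
over all estimators and the supremum is over
$\bmu\in\cQ_m(r,\beta)\cap(0,M_m]^m$.
\begin{enumerate}
\item[(i)] If $\beta>\beta^*(r)$, there is $c>0$ such that
\[
 \liminf_{m\to\infty}\ \inf_{\tilde\pi}\sup_{\bmu}
 \Pr\bigl\{\pi_{1,m}^{-1}\tilde\pi\notin[m^{-c},m^c]\bigr\}\ge\tfrac12 .
\]
\item[(ii)] If $0<\beta<\beta^*(r)$ and $\gamma>\gamma^*(\beta,r)$, then
\[
 \liminf_{m\to\infty}\ \inf_{\tilde\pi}\sup_{\bmu}
 \Pr\bigl\{|\pi_{1,m}^{-1}\tilde\pi-1|>m^{-\gamma}\bigr\}\ge\tfrac12 .
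\]
\end{enumerate}
\end{theorem}

So the minimax relative error is $m^{-\gamma^*(\beta,r)+o(1)}$ below the
boundary, whether or not the shape is known. Above the boundary, even the order
of magnitude of $\pi_{1,m}$ cannot be estimated. A growth restriction on the
means, such as the one in \eqref{old}, does not change either exponent.

\subsection{The case of a bounded null}

\begin{theorem}\label{bounded}
For a bounded null, $(1-r)/2\le\beta^*(r)\le1/2$. The lower bound also holds for
a one-sided null.
\end{theorem}

In particular, every fixed separation permits polynomially small proportions.
The ceiling $1/2$ comes from the false nulls with $\mu_i\le a$, which do not
dominate either tail of the data.

\subsection{The case of a one-sided null}

Let $r_0=\pi^{-1}\arctan(\pi/4-1/\pi)\approx0.1391$.

\begin{theorem}\label{onesided}
Consider a one-sided null.
\begin{enumerate}
\item[(i)] If $0<r\le r_0$, then $\beta^*(r)=1/(1+\sin\pi r)$.
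\item[(ii)] For $\phi\in(0,\pi/2)$, let $s_1$ be the unique positive solution of
\begin{equation}\label{s1}
 \Bigl(\cot\phi+\frac1{\pi-\phi}\Bigr)s_1
 +\frac{\sin\phi}{\pi-\phi}\sqrt{1+s_1^2}=1 .
\end{equation}
Then
\begin{equation}\label{curve}
 \beta^*(r)=\frac{\sin\phi}{\pi-\phi}\sqrt{1+s_1^2}\qquad\text{at}\qquad
 r=\frac{(\pi-\phi)s_1\cot\phi+\arctan s_1}{\pi}.
\end{equation}
Every $r\in(r_0,1)$ arises in this way.
\end{enumerate}
\end{theorem}

The two formulas meet at $\beta^*(r_0)=1/2+2/\pi^2$. Two-fold, four-fold and
ten-fold separations give $\beta^*\approx0.32$, $0.56$ and $0.76$, respectively.
Thus proportions far below $m^{-1/2}$ are estimable at a fixed effect size. In
case (i) the extremal function touches the obstacle along the whole line
$\Re\lambda=1/2$. In case (ii) it leaves the obstacle along a segment, whose
length is encoded by $\phi$.

\section{Extension to a vanishing separation}\label{ext}

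The following bound is cruder than Theorem~\ref{upper}, but it is uniform in
$r$.

\begin{theorem}\label{vanishing}
Let $\Sigma=\{\sigma\}$. There is $C$, depending only on $\sigma$, such that for
either null, all $m\ge2$, all $r$ and all $\bmu\in\mathcal D_r^m$,
\[
 \Pr\bigl\{|\hat\pi_m-\pi_{1,m}|>Cm^{-(1-r)/50}\bigr\}\le2/m .
\]
Hence $\hat\pi_m$ is consistent whenever $\bmu\in\mathcal D_{r_m}^m$ and
\begin{equation}\label{new}
 (1-r_m)\ln m-50\ln(1/\pi_{1,m})\to\infty .
\end{equation}
\end{theorem}

This covers \eqref{old}. Indeed, if $0<\pi_{1,m}<1$, then $\max_i\mu_i$ is at
least $a$ for a bounded null and at least $b$ for a one-sided null. We may take
$1-r_m$ to be a small constant multiple of $\Delta_m$. Then \eqref{old} gives
$\pi_{1,m}(1-r_m)\ln m\to\infty$, which implies \eqref{new}. If $\pi_{1,m}=1$,
any fixed $r$ can be used.

\section{Discussion}\label{disc}

We have located the sparsest proportion of false composite nulls that can be
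estimated from Gamma random variables at a fixed separation, and shown that an
unknown shape costs nothing in the exponents. One may prefer a closed null set,
with alternative means outside $(ra,b/r)$. The parameter $\lambda=b/\mu$ then
gives the same sets $E_0,E_1$ with $R=b/a$, and the proofs are unchanged.

Several questions remain. We have not settled consistency at
$\beta=\beta^*(r)$ or the subpolynomial factors in the risk. The exponent
$\gamma^*$, and the boundary for a bounded null, are characterized exactly by the
obstacle problem but are not given in closed form. We have also not studied the
weighted proportions in Section 4 of \citet{ChenB}, or the numerical
implementation of \eqref{est}.

\appendix

\section{Auxiliary results and their proofs}\label{aux}

\subsection{Subharmonic functions}

Besides Poisson modification and the local Riesz decomposition, we use the
following facts. The first two are in Chapter 3 of \citet{Ransford}.
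\begin{enumerate}
\item[(P1)] If $u$ is subharmonic and bounded above on an open subset of $\HH$,
and $\limsup u\le0$ at all but finitely many boundary points, then $u\le0$.
\item[(P2)] For subharmonic functions that are locally uniformly bounded above,
the upper semicontinuous regularization of their supremum is subharmonic. So is
the regularized upper limit $w$ of such a sequence $w_m$, where
$w\equiv-\infty$ is allowed. Moreover,
$\limsup_m\max_Xw_m\le\max_Xw$ for compact $X$ (Hartogs' lemma).
\item[(P3)] If $\varphi$ is subharmonic on $\HH$, $x>0$ and
$\varphi(x)>-\infty$, there is a holomorphic $h$ on $\HH$ with
$|h(x)|^2=e^{\varphi(x)}$ and area integral
$\int_\HH|h|^2e^{-\varphi}\le Cx^2$. Here $C$ is absolute.
\end{enumerate}
Fact (P3) is the theorem of \citet{OT} for extension from the centre of the unit
disc, transferred by $\lambda\mapsto(\lambda-x)/(\lambda+x)$. Its use to
approximate subharmonic functions by logarithms of holomorphic ones is due to
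\citet{Demailly}.

\begin{lemma}\label{slit}
Let $w\le M$ be subharmonic on $D(\lambda,\rho)$, where $M\ge0$, and let $w\le0$
on one radius of this disc, centre included. Then
$w(\zeta)\le2M(|\zeta-\lambda|/\rho)^{1/2}$.
\end{lemma}

\begin{proof}
A square root maps the disc without that radius onto
$\{v\in\HH:|v|<1\}$. There the harmonic measure of the semicircle is
$(4/\pi)\Re\arctan v\le2|v|$. Apply (P1).
\end{proof}

\begin{lemma}\label{props}
Let $\beta\in[0,1]$.
\begin{enumerate}
\item[(i)] $U_\beta\in\cS_\beta$ and $U_\beta\ge-\beta$.
\item[(ii)] $\beta^*(r)<1$, and $\gamma^*(\beta,r)>0$ if $\beta<\beta^*(r)$.
\item[(iii)] If $U_\beta=0$ at every endpoint of $E_1$, then
$\beta\le\beta^*(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (P2) and Lemma~\ref{slit}, the regularization of $U_\beta$ belongs to
$\cS_\beta$. So does the constant $-\beta$. This proves (i). Poisson modification
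on discs where $g_\beta$ is harmonic shows that $U_\beta$ is harmonic off
$E\cup\{\Re\lambda=1/2\}$, and that $U_0$ is harmonic off $E$. Since
$|\arg\lambda|/\pi\in\cS_0$, we have $U_0>0$ on the connected set
$\HH\setminus E$. The constraints are affine in $\beta$, so
\begin{equation}\label{concave}
 U_{t\beta}\ge tU_\beta+(1-t)U_0,\qquad0\le t\le1 .
\end{equation}
Hence $\{\beta:\gamma^*(\beta,r)>0\}$ is an interval containing $0$. Also
$\gamma^*(\beta,r)\le g_\beta(r)$, which is negative for $\beta$ near $1$. This
proves (ii).

For (iii), let $\lambda_*$ be an endpoint of $E_1$ and let $x$ tend to it within
the adjacent gap. On a small disc about $\lambda_*$, the function $U_\beta$ is a
harmonic function plus $\int\ln|\cdot-\zeta|\,d\nu(\zeta)$. The positive measure
$\nu$ is carried by $E_1$ and, if $\lambda_*=1/2$, the vertical line through
$\lambda_*$. Thus $|x-\zeta|\ge|\lambda_*-\zeta|$ on its support, and
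$U_\beta(x)\ge-C|x-\lambda_*|$.

With the appropriate sign, $v\mapsto U_0(\lambda_*\pm v^2)$ is positive and
harmonic on a right half-disc. Harnack's inequality on an inscribed disc tangent
at $0$ gives $U_0(x)\ge C^{-1}|x-\lambda_*|^{1/2}$. By \eqref{concave},
$U_{t\beta}$ is positive somewhere in every gap for each $t<1$.
\end{proof}

\subsection{A solution to the integral equation}

\begin{lemma}\label{match}
Let $\sigma\in\Sigma$, and let $\Psi$ be holomorphic on $\HH$ and real on
$(0,\infty)$. Suppose
\[
 (1+|\lambda|)^2\bigl(|\Psi'(\lambda)|+|\lambda\Psi''(\lambda)|\bigr)
\]
is at most $A_0$ on $\HH$ and at most $A_1\le A_0$ on $\{\Re\lambda\ge1/2\}$. Let
$\Lambda,\tilde\Lambda$ be positive random variables independent of $Y_\sigma$,
and let $S,\tilde S$ be the survival functions of $Y_\sigma/\Lambda$ and
$Y_\sigma/\tilde\Lambda$. Then
\[
 |\EE\Psi(\Lambda)-\EE\Psi(\tilde\Lambda)|
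 \le C\sup_{x>0}\Bigl[|S(x)-\tilde S(x)|\min\{A_0,A_1e^{x/2}\}\Bigr],
\]
where $C$ depends only on $\Sigma$.
\end{lemma}

\begin{proof}
The function $\lambda^{1-\sigma}\Psi'(\lambda)$ is $O(|\lambda|^{-1-\sigma})$ on
$\HH$. By Laplace inversion,
\[
 k(x)=-\frac{\Gamma(\sigma)x^{-\sigma}}{2\pi\iota}
 \int_{\Re\lambda=t}\lambda^{1-\sigma}\Psi'(\lambda)e^{\lambda x}\,d\lambda
\]
does not depend on $t>0$ and satisfies
\begin{equation}\label{laplace}
 \Psi'(\lambda)=-\frac{\lambda^{\sigma-1}}{\Gamma(\sigma)}
 \int_0^\infty k(x)x^\sigma e^{-\lambda x}\,dx .
\end{equation}
Put $\tau=\min\{\sigma_-,1\}/2$. Integrate by parts once and use
$(1+|\lambda|)^{-2}\le|\lambda|^{-\kappa}$, with $\kappa\in\{1-\tau,2\}$. This
gives
\[
 |k(x)|\le CAe^{tx}x^{-\sigma-1}t^{1-\sigma-\kappa},
\]
where $A=A_1$ if $t\ge1/2$ and $A=A_0$ otherwise. For $x\le2$, take $t=1/x$ and
$\kappa=2$. For $x>2$, take $\kappa=1-\tau$ and either $t=1/x$ or $t=1/2$. We
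obtain
\begin{equation}\label{kbound}
 |k(x)|\le C(1+x)^{-1-\tau}\min\{A_0,A_1e^{x/2}\}.
\end{equation}
By \eqref{laplace}, $\Psi(\lambda)$ and
$\int_0^\infty k(x)\Pr(Y_\sigma>\lambda x)\,dx$ have the same derivative. So a
primitive of $k$ is a matching function for $\Psi$, and
$\EE\Psi(\Lambda)-\EE\Psi(\tilde\Lambda)=\int k(S-\tilde S)$. Now use
\eqref{kbound}.
\end{proof}

\subsection{An inequality for a change of shape}

The next lemma is an $L^1$ Poincar\'e inequality. Its proof is the usual
comparison of tail probabilities with the density; see \citet{BH}. What we need
is that the constant stays bounded as $\sigma_2-\sigma_1\to0$.

\begin{lemma}\label{shape}
Let $\sigma_1<\sigma_2$ belong to $\Sigma$, and let $W$ be as in \eqref{bg}. For
every $\psi\in C^1(0,\infty)$ and $\lambda>0$,
\[
 \EE|\psi(\lambda/W)-\psi(\lambda)|
 \le C\,\EE\bigl[(\lambda/W)\,|\psi'(\lambda/W)|\bigr],
\]
where $C$ depends only on $\Sigma$.
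\end{lemma}

\begin{proof}
Put $\alpha=\sigma_2-\sigma_1$ and $t_0=\sigma_1/\sigma_2\ge\sigma_-/\sigma_+$,
so that $1-t_0=\alpha/\sigma_2$. Let
$p(t)\propto t^{\sigma_1-1}(1-t)^{\alpha-1}$ be the density of $B$.

If $s\le t\le t_0$, the ratio $\{(1-s)/(1-t)\}^{\alpha-1}$ is at most $1$ when
$\alpha\le1$ and at most $\sigma_2^{\alpha-1}$ when $\alpha>1$. Hence
$\Pr(B\le t)\le Ctp(t)$. If $t_0\le t\le s<1$, then $(s/t)^{\sigma_1-1}\le C$.
Hence
\[
 \Pr(B\ge t)\le Cp(t)(1-t)/\alpha\le Cp(t)/\sigma_2\le Ctp(t).
\]
For $h(t)=\psi(\lambda t_0/t)$, Fubini's theorem now gives
\[
 \EE|h(B)-h(t_0)|
 \le\int_0^{t_0}|h'(t)|\Pr(B\le t)\,dt+\int_{t_0}^1|h'(t)|\Pr(B\ge t)\,dt
 \le C\,\EE\bigl[B|h'(B)|\bigr].
\]
This is the claim.
\end{proof}

\subsection{Coverage of the confidence band}

\begin{lemma}\label{cover}
Let $Q_m$ be the empirical distribution of $\mu_1,\dots,\mu_m$. The pair
$(\sigma,Q_m)$ satisfies \eqref{band} with probability at least $1-2/m$.
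\end{lemma}

\begin{proof}
For a sum $N$ of independent Bernoulli variables, Chernoff's bound and the
inequality $x\ln x-x+1\ge(\sqrt x-1)^2$ give
$\Pr\{|\sqrt N-\sqrt{\EE N}|\ge t\}\le2e^{-t^2}$. Apply this with
$t=\sqrt{2\ln m}$ to $m\hat S$ at the $m-1$ points where
$S_{\sigma,Q_m}=\EE\hat S$ equals $1/m,\dots,(m-1)/m$. On each of the $m$
intervals cut out by these points, $S_{\sigma,Q_m}^{1/2}$ varies by at most
$m^{-1/2}$. Monotonicity of $\hat S$ completes the proof.
\end{proof}

\section{Proofs related to the construction and its optimality}\label{pfmain}

\subsection{Proof of Theorem~\ref{upper}}

We need the following lemma, which is proved in Appendix~\ref{pfdisc}.

\begin{lemma}\label{discr}
Let $0<\beta<1$ and $0<\gamma<\gamma^*(\beta,r)$. For each $m\ge2$ there are
functions $\psi,\Phi$, holomorphic on $\HH$ and real on $(0,\infty)$, such that:
\begin{enumerate}
\item[(a)] $\lambda|\psi'(\lambda)|\le\Phi(\lambda)$ for $\lambda>0$;
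\item[(b)] $|\psi-1_{E_1}|+\Phi$ is at most $Cm^{-\gamma}$ on $E_1$ and at most
$Cm^{-\beta-\gamma}$ on $E_0$;
\item[(c)] $\psi$ and $\Phi$ satisfy the assumption of Lemma~\ref{match} with
$A_0=Cm^{(1-\beta)/2-\gamma}$ and $A_1=Cm^{1/2-\beta-\gamma}$.
\end{enumerate}
\end{lemma}

Positivity of $\gamma^*(\beta,r)$ is Lemma~\ref{props}(ii). Choose
$\gamma'\in(\gamma,\gamma^*(\beta,r))$.

Firstly, we enlarge $r$ slightly. For each $\varepsilon>0$, upper
semicontinuity at the ends of the gaps shows that $U_\beta-\varepsilon$ satisfies
the constraints belonging to $r'$, for all $r'>r$ close enough to $r$. We can
therefore fix $r'\in(r,1)$ with $\gamma^*(\beta,r')>\gamma'$. Take
$E_0,E_1,\psi,\Phi$ to be those for $(r',\gamma')$.

Work on the event of Lemma~\ref{cover}. For large $m$, we have
$\hat r\le r+1/m\le r'$. Consider the true pair $(\sigma,Q_m)$ and any
$\hat r$-fit. Both are $r'$-fits. Label them $(\sigma_1,Q_1)$ and
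$(\sigma_2,Q_2)$ so that $\sigma_1\le\sigma_2$, and put
\[
 p_j=Q_j(\Theta_1),\qquad\bar p=\max\{p_1,p_2\}\ge m^{-\beta}.
\]
Let $\Lambda_j=r'b/\mu$ with $\mu\sim Q_j$, so that $\Lambda_j\in E$. By (b),
\begin{equation}\label{bias}
 |\EE\psi(\Lambda_j)-p_j|+\EE\Phi(\Lambda_j)\le Cm^{-\gamma'}\bar p,
 \qquad j=1,2.
\end{equation}

Secondly, we write both mixtures with the larger shape. Let
$\Lambda=\Lambda_1/W$, where $W$ is as in \eqref{bg} and independent of
$\Lambda_1$; take $W=1$ if $\sigma_1=\sigma_2$. After multiplication by
$\sigma_2/(r'b)$, the two mixtures are the laws of $Y_{\sigma_2}/\Lambda$ and
$Y_{\sigma_2}/\Lambda_2$. Their survival functions satisfy
$|\sqrt{S_1}-\sqrt{S_2}|\le2\delta_m$. Since $E_0\subset[1,\infty)$ and
$\Pr(Y_{\sigma_2}>x)\le C(1+x)^{\sigma_+}e^{-x}$, splitting at $x=2\ln m$ gives
\[
 S_2(x)\le\Pr(Y_{\sigma_2}>x)+p_2\le C\{(\ln m)^{\sigma_+}e^{-x}+\bar p\}.
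\]
Consequently,
\[
 |S_1(x)-S_2(x)|\le4\delta_m\sqrt{S_2(x)}+4\delta_m^2
 \le(\ln m)^Cm^{-1/2}\bigl(e^{-x/2}+\bar p^{1/2}\bigr).
\]
Lemma~\ref{match} and (c) give, for $\Psi\in\{\psi,\Phi\}$,
\begin{equation}\label{noise}
 |\EE\Psi(\Lambda)-\EE\Psi(\Lambda_2)|
 \le(\ln m)^Cm^{-1/2}(A_1+A_0\bar p^{1/2})
 \le(\ln m)^Cm^{-\gamma'}\bar p .
\end{equation}

Finally, we account for the difference in shapes. Apply Lemma~\ref{shape}
conditionally on $\Lambda_1$, then (a), \eqref{noise} and \eqref{bias}:
\[
 \EE|\psi(\Lambda)-\psi(\Lambda_1)|\le C\,\EE\Phi(\Lambda)
 \le(\ln m)^Cm^{-\gamma'}\bar p .
\]
Together with \eqref{bias} and \eqref{noise} for $\psi$, this yields
$|p_1-p_2|\le(\ln m)^Cm^{-\gamma'}\bar p$. One of $p_1,p_2$ is $\pi_{1,m}$. So
for large $m$ we have $\bar p\le2\pi_{1,m}$ and
$|p_1-p_2|\le m^{-\gamma}\pi_{1,m}$. This holds for every $\hat r$-fit, and hence
for the infimum \eqref{est}.\qed

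\subsection{Proof of Lemma~\ref{discr}}\label{pfdisc}

Choose $\varepsilon>0$ and $x_j\in J_j$ with
$U_\beta(x_j)>\gamma+2\varepsilon$. For a sufficiently small $\eta\in(0,1/2)$ we
have $x_j-\eta\in J_j$ and
\begin{equation}\label{near}
 \sup_{D(\lambda+\eta,\eta^2)}U_\beta\le
 \begin{cases}\varepsilon,&\lambda\in E_1,\\
 \varepsilon-\beta,&\lambda\in E_0.\end{cases}
\end{equation}
For $\lambda\ge r/2$, this follows from Lemma~\ref{slit} on a disc of fixed
radius about $\lambda$. For $\lambda<r/2$, use Lemma~\ref{slit} on
$D(\lambda+\eta,\eta)$. In both cases the excess over the level $0$ or $-\beta$
is at most $C\sqrt\eta$.

Let $h_j$ be given by (P3) for $\varphi=LU_\beta$ and the point $x_j$, where
$L>0$. The mean value inequality gives
\[
 |h_j(\zeta)|^2\le C_1\eta^{-4}\exp\Bigl\{L\sup_{D(\zeta,\eta^2)}U_\beta\Bigr\},
 \qquad\Re\zeta>\eta^2,
\]
with $C_1$ independent of $L$. Fix $L$ so large that
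$2C_1\eta^{-4}\le e^{L\varepsilon}$, and set
\[
 F(\lambda)=e^{-L(\gamma+2\varepsilon)}
 \sum_jh_j(\lambda+\eta)\,\overline{h_j(\bar\lambda+\eta)} .
\]
This function does not depend on $m$. It is holomorphic for $\Re\lambda>-\eta$,
nonnegative on $(0,\infty)$, and $F(x_j-\eta)>1$. By \eqref{near},
$F\le e^{-L\gamma}$ on $E_1$ and $F\le e^{-L(\beta+\gamma)}$ on $E_0$. Since
$g_\beta$ is a nonincreasing function of the real part,
\[
 |F(\zeta)|\le e^{L(g_\beta(\lambda)-\gamma)}
 \qquad\text{for $\lambda\in\HH$ and $|\zeta-\lambda|\le\eta/2$.}
\]
Let $H=F^n$ with $n=\lceil L^{-1}\ln m\rceil$. These bounds and Cauchy's
estimates give
\begin{equation}\label{Hbounds}
 H\le m^{-\gamma}\text{ on }E_1,\qquad H\le m^{-\beta-\gamma}\text{ on }E_0,
 \qquad|H|+|H'|+|H''|\le Cm^{g_\beta-\gamma}\text{ on }\HH .
\end{equation}

Let $Z_j$ be the mass and $\xi_j$ the barycentre of the measure
$H(s)(1+s)^{-5}ds$ on $J_j$. Since $F>1$ on a fixed subinterval of $J_j$, we have
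$Z_j\ge C^{-1}$. Let $P$ be the polynomial with $P(\xi_j)=(-1)^j/Z_j$ that is
constant if there is one gap and affine if there are two. In the second case
$\xi_2-\xi_1\ge R-1$. So the coefficients of $P$ are bounded uniformly in $m$.
Define
\[
 \psi(\lambda)=\int_1^\lambda\frac{P(s)H(s)}{(1+s)^5}\,ds,\qquad
 \Phi(\lambda)=\frac{C_2H(\lambda)}{(1+\lambda)^3},
\]
with $C_2$ large enough for (a). We have $\psi(1)=0$ and
$\int_{J_j}\psi'=Z_jP(\xi_j)=(-1)^j$. Thus the first two bounds in
\eqref{Hbounds} give (b). The third gives (c), because
$g_\beta\le(1-\beta)/2$ on $\HH$ and $g_\beta=1/2-\beta$ for
$\Re\lambda\ge1/2$.\qed

\subsection{Proof of Theorem~\ref{lower}}

The classes increase with $\beta$, so in (i) we may assume
$\beta^*(r)<\beta<1$. We treat the two parts together, with the following
choices.
\begin{enumerate}
\item[(i)] By Lemma~\ref{props}(iii), $U_\beta(\lambda_*)<0$ at some endpoint
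$\lambda_*$ of $E_1$. Take $\kappa\in(U_\beta(\lambda_*),0)$ and
$T=T_0=\{\lambda_*\}$. Note that $\kappa>-\beta$.
\item[(ii)] Take $\gamma^*(\beta,r)<\kappa<\min\{\gamma,(1-\beta)/2\}$,
$T=E_1$ and $T_0=\emptyset$. This is possible because
$\gamma^*(\beta,r)\le g_\beta(r)<(1-\beta)/2$. Note that $\kappa>0$.
\end{enumerate}

\emph{Step 1: a reference mixture.}
Let $\ell=\max\{rb/M_m,1/\ln m\}\to0$. Rates $\lambda\ge\ell$ correspond to means
at most $M_m$. Write $f_\nu=\int f_\lambda\,d\nu(\lambda)$. For large $m$, let
$G$ put mass $4m^{-\beta}$ at $\ell\in E_1$ and the remaining mass at $1\in E_0$.
Let $\mathcal H$ be the Hilbert space with norm $\|y\|^2=\int|y|^2/f_G$.

For $t\in[0,1]$, comparison with a weighted geometric mean gives
\[
 f_G(x)\ge C^{-1}\ell^\sigma m^{-\beta(1-t)}x^{\sigma-1}e^{-(t+\ell)x}.
\]
For $\Re\lambda\ge\ell$, take $t=\min\{1,2\Re\lambda\}-2\ell$ and integrate. This
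yields
\begin{equation}\label{norm}
 \|f_\lambda\|\le C(|\lambda|/\ell)^\sigma\,
 m^{\beta(1/2-\Re\lambda)_++\beta\ell}.
\end{equation}

\emph{Step 2: a perturbation.}
For finitely supported signed measures $\nu$ on $E\cap[\ell,\infty)$, put
\[
 N(\nu)=\max\bigl\{|\nu|(E_0),\ m^\beta|\nu|(E_1\setminus T_0),\
 \sqrt m\,(\ln m)\|f_\nu\|\bigr\}.
\]
We claim that for all large $m$ there is $\nu$ with
\begin{equation}\label{claim}
 N(\nu)\le1,\qquad\nu(T)=m^{-\beta-\kappa}.
\end{equation}
Otherwise, along a subsequence, $|\nu(T)|\le m^{-\beta-\kappa}N(\nu)$ for all
$\nu$. Regard $N$ as the maximum norm on the product of two $\ell^1$ spaces and
$\mathcal H$. Extend the functional $\nu(T)$ to this product by the Hahn--Banach
theorem, and evaluate it at point masses. We obtain a function $K$ with
$(\int K^2f_G)^{1/2}\le m^{1/2-\beta-\kappa}\ln m$ such that
$\psi(\lambda)=\int Kf_\lambda$ satisfies
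\begin{equation}\label{dual}
 |\psi|\le m^{-\beta-\kappa}\text{ on }E_0,\qquad
 |\psi-1_T|\le m^{-\kappa}\text{ on }E_1\cap[\ell,\infty),\qquad
 \psi=1\text{ on }T_0 .
\end{equation}
By \eqref{norm} and the Cauchy--Schwarz inequality, $\psi$ is holomorphic for
$\Re\lambda>\ell$, and $|\psi|\le m^{g_\beta-\kappa+o(1)}$ locally uniformly on
$\HH$.

Put $h_m=m^\kappa\psi$ in case (i) and $h_m=m^\kappa\psi'$ in case (ii). In both
cases, locally uniformly on the sets indicated,
\begin{equation}\label{hm}
 |h_m|\le m^{g_\beta+o(1)}\text{ on }\HH,\qquad
 |h_m|\le m^{-\beta+o(1)}\text{ on }E_0,\qquad
 |h_m|\le m^{o(1)}\text{ on }E_1 .
\end{equation}
In case (i) this is immediate. In case (ii), apply Lemma~\ref{slit} with
$M=C\ln m$ to $\ln|m^{\beta+\kappa}\psi|$ near $E_0$ and to
$\ln|m^\kappa(\psi-1)|$ near $E_1$. It shows that the bounds \eqref{dual}
persist, up to a constant factor, within distance $(\ln m)^{-2}$ of compact
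subsets of $E$. Cauchy's estimate on discs of this radius then gives \eqref{hm}.

By \eqref{hm}, (P2) and Lemma~\ref{slit}, the regularized upper limit of
$\ln|h_m|/\ln m$ belongs to $\cS_\beta$ or is identically $-\infty$. So it is at
most $U_\beta$. In case (i), $h_m(\lambda_*)=m^\kappa$, which gives
$U_\beta(\lambda_*)\ge\kappa$, a contradiction. In case (ii), $\psi$ changes by
$1+o(1)$ across each gap, so $\max_{\bar J_j}|h_m|\ge C^{-1}m^\kappa$. Hartogs'
lemma gives $\max_{\bar J_j}U_\beta\ge\kappa$ for every $j$. Since $U_\beta\le0$
at the ends of the gaps, $\gamma^*(\beta,r)\ge\kappa$, again a contradiction.
This proves \eqref{claim}.

\emph{Step 3: two priors.}
Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and let
$G_\pm=(G+\nu^\pm)/n_\pm$, where $n_\pm$ are the total masses. For large $m$, we
have $1\le n_\pm\le3$ and
$|n_+-n_-|=|\int f_\nu|\le\|f_\nu\|\le m^{-1/2}$. Hence
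\begin{equation}\label{apart}
 \tfrac43m^{-\beta}\le G_-(E_1)\le5m^{-\beta},\qquad
 G_+(E_1)-G_-(E_1)\ge\tfrac14m^{-\beta-\kappa}.
\end{equation}
Projection onto the unit ball of $L^2(dx)$ is a contraction, so
\[
 \int\bigl(\sqrt{f_{G_+}}-\sqrt{f_{G_-}}\bigr)^2
 \le\int\bigl(\sqrt{f_{G+\nu^+}}-\sqrt{f_{G+\nu^-}}\bigr)^2
 \le\|f_\nu\|^2=o(1/m).
\]
Draw the $m$ rates independently from $G_+$ or from $G_-$. The total variation
distance between the two resulting laws of the data tends to $0$. By Chebyshev's
inequality,
\[
 \pi_{1,m}/G_\pm(E_1)=1+O_P(m^{-(1-\beta)/2}).
\]
In particular, $\bmu$ belongs to the stated class with probability tending to
$1$.

Take $c=|\kappa|/3$ in case (i). Test between the priors by comparing
$\tilde\pi$ with $\{G_+(E_1)G_-(E_1)\}^{1/2}$. By \eqref{apart} and the choice of
$\kappa$, this test is correct whenever $\tilde\pi$ has the accuracy stated in
the theorem, apart from an event of probability $o(1)$. The two error
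probabilities of any test sum to at least $1-o(1)$. Both assertions follow.\qed

\section{Proofs related to the boundary}\label{pfbd}

We use two elementary facts. First, the boundary value of $\Re\arctan q$, for
$q\in\HH$, at $q=\iota y$ is $0$ if $|y|<1$ and $\pi/2$ if $|y|>1$. Second,
suppose a continuous function is harmonic on both sides of a segment and smooth
up to it. It is subharmonic across the segment if its two normal derivatives,
taken away from the segment, have a nonnegative sum. Finitely many exceptional
points are removable.

\subsection{Proof of Theorem~\ref{bounded}}

For a bounded null, $U_\beta\le1/2-\beta$ on $J_2$, so $\beta^*(r)\le1/2$.

Now let $\beta=(1-r)/2$. The function
$q=\{(\lambda^2-r^2)/(1-\lambda^2)\}^{1/2}$ maps
$\HH\setminus((0,r]\cup[1,\infty))$ conformally onto $\HH$. Put
\[
 V=\pi^{-1}\{r\arctan(q/r)-\arctan q\},\qquad u=\Re V .
\]
The boundary values of $u$ are $0$ on $(0,r]$, $-\beta$ on $[1,\infty)$, and
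$r/2=1/2-\beta$ on the imaginary axis. So $u$ extends continuously to $\HH$, and
$u\le1/2-\beta\le g_\beta$ by (P1). Differentiation gives
$dV/d\lambda=-q/(\pi\lambda)$. On the upper sides of the two slits $q$ is
positive imaginary, so $u$ increases away from them. By symmetry, $u$ is
subharmonic on $\HH$.

Thus $u\in\cS_\beta$ for either null, and $U_\beta(r)=0$. For a bounded null,
$u(R/\lambda)$ also belongs to $\cS_\beta$, so $U_\beta(R/r)=0$.
Lemma~\ref{props}(iii) gives $\beta^*(r)\ge\beta$.\qed

\subsection{Proof of Theorem~\ref{onesided}}

Write $\lambda=x+\iota y$, and let $\beta$ be the claimed value of $\beta^*(r)$.
We will construct a bounded continuous $u\in\cS_\beta$ and a closed set
$X\subset\{x=1/2\}$ such that $u$ is harmonic off $E\cup X$, $u\le0$ on $J_1$,
and
\begin{equation}\label{values}
 u=0\text{ on }E_1,\quad u=-\beta\text{ on }E_0,\quad
 u=\tfrac12-\beta\text{ on }X,\quad
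 u\to\tfrac{1-\beta}2\text{ at }\iota\mathbb R\setminus\{0\}.
\end{equation}
These are the largest values that the constraints allow. So (P1), applied to
$U_\beta-u$ on $\HH\setminus(E\cup X)$, gives $U_\beta=u$. Then
Lemma~\ref{props}(ii) gives $\beta\ge\beta^*(r)$, and Lemma~\ref{props}(iii)
gives $\beta\le\beta^*(r)$.

For a bounded subharmonic $u$ satisfying \eqref{values}, it suffices to check
$u\le g_\beta$ on the line $x=1/2$. This follows from (P1), since $g_\beta$ is
harmonic on each side of that line.

\medskip\emph{Case (i).}
Here $\beta=1/(1+\sin\pi r)>1/2$, and $X$ is the whole line. Put
\[
 s_1=\tan\pi r,\qquad q_2=\sqrt{1+s_1^2},\qquad k=1/(s_1+q_2).
\]
Then $ks_1=1-\beta$ and $kq_2=\beta$. The condition $r\le r_0$ says that
$k\ge2/\pi$.

On the strip $0<x<1/2$, let $s=\tan\pi\lambda\in\HH$ and
$q=(s^2-s_1^2)^{1/2}$. Then $q$ maps the strip without $E_1$ conformally onto
$\HH$. Define
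\[
 V=\frac k\pi\Bigl\{s_1\arctan\frac q{s_1}-q_2\arctan\frac q{q_2}\Bigr\},\qquad
 u=\begin{cases}\Re V,&x<1/2,\\
 \frac12-\beta-\pi^{-1}\Re\arcsin(2\lambda-1),&x\ge1/2.\end{cases}
\]
On $E_1$, the imaginary axis and $X$, the value of $q$ is imaginary, with modulus
below $s_1$, between $s_1$ and $q_2$, and above $q_2$, respectively. So $u$ is
bounded and continuous, and \eqref{values} holds. Differentiation gives
\[
 dV/d\lambda=-kq/s=-k(1-s_1^2/s^2)^{1/2}.
\]
Thus $u$ increases away from $E_1$ and is subharmonic across it. It is
subharmonic across $E_0$ because $u\ge-\beta$ for $x\ge1/2$. On $X$ the value of
$s$ is imaginary or infinite, so the one-sided derivatives satisfy
\[
 \partial_x^-u\le-k\le-\frac2\pi\le-\frac{2}{\pi\sqrt{1+4y^2}}=\partial_x^+u .
\]
Hence $u$ is subharmonic on $\HH$, and $u\in\cS_\beta$. Finally, $u$ decreases
along $J_1$ from $u(r)=0$.

\medskip\emph{Case (ii).}
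Put $s_0=\tan\phi$ and $c=s_0/(\pi-\phi)$. The left side of \eqref{s1} is
increasing in $s_1$. It is less than $1$ at $0$ and equals $1+2c$ at $s_0$. So
there is a unique positive root, and $s_1<s_0$. Let
\[
 q_1=\frac{s_1}{s_0},\qquad q_2=\Bigl(\frac{1+s_1^2}{1+s_0^2}\Bigr)^{1/2}.
\]
Then $q_1<q_2<1$, and \eqref{s1} and \eqref{curve} read
$\beta=cq_2$ and $1-\beta=(1+c)q_1$.

Firstly, we describe $X$. Consider
\[
 \lambda(s)=\frac{s/c+\arctan s}\pi,\qquad
 \lambda'(s)=\frac{1+c+s^2}{\pi c(1+s^2)},\qquad s\in\HH .
\]
We have $\lambda(s_1)=r$ and $\lambda(s_0)=1$. The boundary values are
\[
 \lambda(\iota t)=\begin{cases}\iota(t/c+\artanh t)/\pi,&|t|<1,\\
 \frac12+\iota\{t/c+\artanh(1/t)\}/\pi,&|t|>1.\end{cases}
\]
The first expression traverses the imaginary axis once. As $t$ increases from $1$
to $\infty$, the imaginary part of the second falls from $\infty$ to a minimum
$y_0>0$ at $t=\sqrt{1+c}$ and then returns to $\infty$. By the argument
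principle, $\lambda(s)$ is a conformal (Schwarz--Christoffel) map of $\HH$ onto
$\HH\setminus X$, where
\[
 X=\{1/2+\iota y:|y|\ge y_0\}.
\]
The sign of $\lambda'(\iota t)$ shows that $1<t<\sqrt{1+c}$ corresponds to the
left side of the upper slit, and $t>\sqrt{1+c}$ to its right side.

Secondly, we define $u$. The function $q=\{(s^2-s_1^2)/(s_0^2-s^2)\}^{1/2}$,
regarded as a function of $\lambda$, maps $\HH\setminus(E\cup X)$ conformally
onto $\HH$. On $E_1$, the imaginary axis, $X$ and $E_0$, it is imaginary, with
modulus in $[0,q_1)$, $(q_1,q_2)$, $(q_2,1)$ and $(1,\infty]$, respectively. Put
\[
 V=\frac1\pi\Bigl\{(1+c)q_1\arctan\frac q{q_1}-cq_2\arctan\frac q{q_2}
 -\arctan q\Bigr\},\qquad u=\Re V .
\]
Then $u$ is bounded, extends continuously to $\HH$, and satisfies
\eqref{values}. Moreover,
\[
 \pi\frac{dV}{dq}=-q^2\Bigl\{\frac{1+c}{q_1^2+q^2}-\frac c{q_2^2+q^2}
 -\frac1{1+q^2}\Bigr\}.
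\]
The three denominators are constant multiples of $s^2$, $1+s^2$ and $1$, each
divided by $s_0^2-s^2$. Therefore
\begin{equation}\label{deriv}
 \pi\,dV=-q\Bigl(\frac{1+c}s-\frac{cs}{1+s^2}\Bigr)ds,
 \qquad\text{that is,}\qquad\frac{dV}{d\lambda}=-\frac{cq}s .
\end{equation}
In particular, $u$ decreases along $J_1$, so $u\le0$ there.

Thirdly, we check that $u\in\cS_\beta$. If $y>0$, then $\Im s^2>0$, and
\[
 2\arg(q/s)=\arg(1-s_1^2/s^2)+\arg\{(s_0^2-s^2)^{-1}\}\in(0,2\pi).
\]
By \eqref{deriv}, $\partial_yu=c\,\Im(q/s)>0$. Since $u$ is even in $y$, it is
subharmonic across $E$. The same monotonicity gives
$u(1/2+\iota y)\le1/2-\beta$ for $|y|\le y_0$, so $u\le g_\beta$ on the line
$x=1/2$. At $s=\iota t$ with $t>1$, \eqref{deriv} gives
\[
 \partial_xu=-c\Bigl(\frac{1+s_1^2/t^2}{s_0^2+t^2}\Bigr)^{1/2},
\]
which increases with $t$. At a given point of the upper slit, the right side has
the larger $t$, so $\partial_x^-u\le\partial_x^+u$. The lower slit is symmetric.
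Thus $u$ is subharmonic on $\HH$, and $u\in\cS_\beta$.

Finally, $r$ in \eqref{curve} is continuous in $\phi$. As $\phi\to0$, we have
$s_1/\phi\to1$ and $r\to1$. As $\phi\to\pi/2$, we have $s_1\to\pi/4-1/\pi$ and
$r\to r_0$. So every $r\in(r_0,1)$ is attained.\qed

\section{Proof related to the extension}\label{pfext}

\subsection{Proof of Theorem~\ref{vanishing}}

Put $d=1-r-1/m$. If $d\ln m<100$, the bound is trivial for $C\ge e^3$.
Otherwise, let $n=\lfloor(d\ln m)/100\rfloor\ge1$, and note that
$n\le\ln m$ and $1/d\le\ln m$. On the event of Lemma~\ref{cover}, we have
$\hat r\le1-d\le e^{-d}$. So $Q_m$ and every $\hat r$-fit $Q$ give no mass to
$(e^{-d}b,b)$ or, if $a>0$, to $(a,e^da)$.

Let $\mu_0$ be the geometric midpoint of one of these intervals, and put
$\lambda=\mu_0/\mu$. Both measures are carried by $\{|\ln\lambda|\ge d/2\}$. With
$\sinc v=v^{-1}\sin v$, define
\[
 h(\lambda)=\frac{\sinc^{2n}(6d^{-1}\ln\lambda)}{(1+\lambda)^2},\qquad
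 Z=\int_0^\infty h,\qquad\Psi(\lambda)=Z^{-1}\int_\lambda^\infty h .
\]
Substituting $w=\ln\lambda$ and restricting to $|w|\le d/(6\sqrt n)$ gives
$Z\ge C^{-1}d/\sqrt n$. The integral of $h$ over $|w|\ge d/2$ is at most
\[
 2\int_{d/2}^\infty\Bigl(\frac d{6w}\Bigr)^{2n}dw=\frac{d\,9^{-n}}{2n-1}.
\]
Hence $|\Psi-1_{(0,1)}|\le C9^{-n}\le Cm^{-d/50}$ when $|\ln\lambda|\ge d/2$.

Both $|\sinc v|$ and $|\sinc'v|$ are at most $e^{|\Im v|}$, and
$e^{6\pi n/d}\le m^{0.19}$. So $\Psi$ extends to $\HH$ and satisfies the
assumption of Lemma~\ref{match} with $A_0=A_1=Cm^{1/5}$. The survival functions
of the two mixtures differ by at most $4\delta_m$. It follows that
\[
 |Q((\mu_0,\infty))-Q_m((\mu_0,\infty))|
 \le C(m^{-d/50}+m^{1/5}\delta_m)\le Cm^{-(1-r)/50}.
\]
Adding these bounds over the one or two intervals bounds
$|Q(\Theta_1)-\pi_{1,m}|$. Taking the infimum over the fits proves the first
assertion, and division by $\pi_{1,m}$ gives the second.\qed

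\end{document}
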